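# A Second-Moment Proof of Fermat's Principle for Sample Distances

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a short, self-contained proof that the $d$-distance computed from an i.i.d. sample on a manifold converges, after scaling, to a geodesic distance weighted by the density. The convergence is almost sure and uniform on compact sets, and the manifold may have a boundary. A telescoping inequality between second moments replaces both the subadditive ergodic theorem and the concentration estimates of earlier proofs.

## 1 Introduction

Clustering and dimensionality reduction require a distance between data points. When the data lie on an unknown manifold, that distance must be learned from the sample. Isomap, Tenenbaum et al. (2000), learns the geodesic distance. The $d$-distance of Sapienza et al. (2018) also responds to the density: it is the cost of the cheapest path through the sample when a jump of length $r$ costs $r^d$.

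Their central claim is that this cost converges to a weighted geodesic distance, as in Fermat's principle. They conjecture it in general. They prove it, in probability, for uniform samples on a compact convex set, starting from the law of large numbers for Euclidean first-passage percolation, Howard & Newman (1997).

Several versions of the general claim are known. Hwang et al. (2016) treat manifolds without boundary, with jumps measured intrinsically. Groisman et al. (2022) treat Euclidean jumps on domains with $C^1$ boundary and on their isometric images. Fernández et al. (2023) deduce the case of Euclidean jumps on closed submanifolds from the first of these results. The recent extension of Gallo et al. (2026) takes the theorem as an input. All these works rest on concentration estimates for the optimal cost.

Below we prove the general claim from elementary properties of Poisson processes, without quoting any result on first-passage percolation.

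## 2 Convergence of the $d$-distance estimator

Fix $d>1$ and an integer $D\ge1$, and set $\alpha=(d-1)/D$. Let $(\mathcal M,\ell)$ be a connected metric space. For a finite set $\mathbb X\subset\mathcal M$, whose elements we call *particles*, the $d$-distance is

$$\mathcal D_{\mathbb X}(\mathbf p,\mathbf q)=\min\sum_{i=1}^{K-1}\ell(\mathbf x_i,\mathbf x_{i+1})^d .$$

The minimum runs over finite sequences of particles from the one nearest to $\mathbf p$ to the one nearest to $\mathbf q$, with ties broken arbitrarily.

Lengths are measured with $\ell$, and volume is $D$-dimensional Hausdorff measure, normalized to agree with Lebesgue measure in $\mathbb R^D$. Given a continuous probability density $f>0$ on $\mathcal M$, put

$$\rho(\mathbf p,\mathbf q)=\inf_\Gamma\int_\Gamma f^{-\alpha},$$

where $\Gamma$ ranges over rectifiable curves in $\mathcal M$ from $\mathbf p$ to $\mathbf q$. A *convex body* is a compact convex subset of $\mathbb R^D$ with nonempty interior. We make two assumptions.

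**(H1)** For every $L>1$, each point of $\mathcal M$ has a neighborhood $U$ with a bijection $\phi$ onto a convex body such that $L^{-1}\ell(\mathbf y,\mathbf z)\le\|\phi\mathbf y-\phi\mathbf z\|\le L\,\ell(\mathbf y,\mathbf z)$ on $U$.

**(H2)** Closed $\rho$-balls are compact.

Condition (H1) holds for convex bodies, for $C^1$ submanifolds of $\mathbb R^P$ with the Euclidean distance, and for Riemannian manifolds with their intrinsic distance. In the last two cases a boundary is allowed: use a small chart onto a ball or half-ball whose differential at the given point is an isometry.

Condition (H2) is automatic if $\mathcal M$ is compact, or if $f$ is bounded and closed $\ell$-balls are compact. It cannot simply be omitted. On a circle with one point removed, the estimator jumps over the hole, while curves must go around.

**Theorem 1.** *There is a constant $0<\mu<\infty$, depending only on $d$ and $D$, with the following property. Assume (H1) and (H2), and let $\mathbb X_N$ consist of the first $N$ terms of an i.i.d. sequence with density $f$. Then, almost surely,*

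$$\lim_{N\to\infty}N^\alpha\,\mathcal D_{\mathbb X_N}(\mathbf p,\mathbf q)=\mu\,\rho(\mathbf p,\mathbf q),\tag{1}$$

*uniformly for $\mathbf p,\mathbf q$ in compact subsets of $\mathcal M$.*

This is equation (2) of Sapienza et al. (2018), with $c_{d,D}=\mu$. We make two reductions here and give the rest of the proof in the supplementary material. Section A alone yields the case proved in their paper.

### 2.1 Endpoints and sample size

Adding a particle can increase $\mathcal D_{\mathbb X}$, because the endpoints of the path may move. We therefore work with

$$T_{\mathbb X}(\mathbf p,\mathbf q)=\min_{\substack{K\ge1\\ \mathbf x_1,\dots,\mathbf x_K\in\mathbb X}}\Big\{2^d\ell(\mathbf p,\mathbf x_1)^d+\sum_{i=1}^{K-1}\ell(\mathbf x_i,\mathbf x_{i+1})^d+2^d\ell(\mathbf x_K,\mathbf q)^d\Big\},$$

where $T_\emptyset=\infty$. This quantity is symmetric in $\mathbf p,\mathbf q$ and *nonincreasing in $\mathbb X$*. It satisfies the *triangle inequality*, since $(a+b)^d\le2^d(a^d+b^d)$. Moreover,

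$$0\le T_{\mathbb X}(\mathbf p,\mathbf q)-\mathcal D_{\mathbb X}(\mathbf p,\mathbf q)\le\tfrac12T_{\mathbb X}(\mathbf p,\mathbf p)+\tfrac12T_{\mathbb X}(\mathbf q,\mathbf q).\tag{2}$$

The first inequality holds because the particle nearest to $\mathbf p$ is within $2\ell(\mathbf p,\mathbf x_1)$ of $\mathbf x_1$, and likewise at $\mathbf q$. For the second, use an optimal path for $\mathcal D_{\mathbb X}$ and note that $T_{\mathbb X}(\mathbf p,\mathbf p)=2^{d+1}\ell(\mathbf p,\mathbb X)^d$. So it suffices to prove (1) for $T$, including the case $\mathbf p=\mathbf q$.

Next, let the sample points arrive at the jump times $s_1<s_2<\cdots$ of an independent rate-one Poisson process. The pairs (point, arrival time) form a Poisson process with intensity $f(\mathbf x)\,d\mathbf x\,ds$. Write $\tilde{\mathbb X}_t$ for the set of points present at time $t$. Since $\tilde{\mathbb X}_{s_N}=\mathbb X_N$ and $s_N/N\to1$ almost surely, it suffices to prove

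$$t^\alpha\,T_{\tilde{\mathbb X}_t}\longrightarrow\mu\rho\quad\text{as }t\to\infty,\text{ almost surely, uniformly on compact sets.}\tag{3}$$

## 3 Comparison with earlier proofs

Hwang et al. (2016) bound the longest jump and the number of particles in an optimal path, prove convergence of the mean, and apply Talagrand's convex-distance inequality. Groisman et al. (2022) import from Howard & Newman (2001) a deviation bound for the cost and a bound on the wandering of optimal paths. Even for constant densities, Sapienza et al. (2018) need the Howard–Newman law of large numbers, which rests on the subadditive ergodic theorem, and an argument confining the optimal path.

We instead restrict paths to a ball from the start. Its radius is chosen so that the restricted cost is finite, exactly subadditive, and essentially local. Squaring the subadditive inequality shows that the normalized variances are summable along geometric sequences, and monotonicity then gives almost sure convergence. Subdividing and prolonging the segment between the endpoints removes the restriction. Positivity of $\mu$ comes from a single integral.

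Several ingredients are classical:

- Telescoping second moments is due to Kesten (1973) and Hammersley (1974). Steele (1981) combined it with monotonicity for Euclidean functionals such as the traveling salesman tour.
- The positivity argument is a form of the first-moment bound for branching random walks; compare Aldous & Krikun (2006, Section 3.3).
- Obtaining uniformity from a crude linear bound is the usual scheme for shape theorems, Cox & Durrett (1981).
- Comparing locally with constant densities and cutting paths into pieces follows Hwang et al. (2016) and Groisman et al. (2022).

Our contribution is the localized cost (4) and the resulting argument, in which these elementary devices suffice.

## 4 Conclusions

Consistency of the $d$-distance follows from monotonicity, the triangle inequality and moment computations. One argument covers Euclidean and intrinsic jumps, curved manifolds, boundaries and every dimension $D\ge1$. It does not give the stretched-exponential tail bounds that Hwang et al. (2016) and Groisman et al. (2022) obtain in addition to consistency. Those bounds are not part of the claim of Sapienza et al. (2018).

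# Supplementary Material

## A Consistency for constant densities

In Sections A and B, $\ell$ is the Euclidean distance in $\mathbb R^D$. We write $B(\mathbf x,r)$ for the closed ball, $|A|$ for Lebesgue measure, and $\omega_D=|B(\mathbf 0,1)|$.

Let $\Pi$ be a Poisson process of intensity one on $\mathbb R^D\times(0,\infty)$. The sets

$$\mathbb Y_t=\{\mathbf x:(\mathbf x,s)\in\Pi\text{ for some }s\le t\}$$

are Poisson processes of intensity $t$, and they increase with $t$. For bounded Borel sets $A$, put

$$T_t^A=t^\alpha\,T_{\mathbb Y_t\cap A}.$$

We will use the Mecke formula, Last & Penrose (2017, Theorem 4.4), in the following form. For measurable $F\ge0$, the sum of $F(\mathbf x_1,\dots,\mathbf x_K)$ over ordered $K$-tuples of distinct particles of $\mathbb Y_1$ has expectation $\int_{(\mathbb R^D)^K}F$.

### A.1 Poisson point processes

Identify $u\in\mathbb R$ with $(u,0,\dots,0)$. Let $h(u)$ be the distance from $u$ to $\mathbb Y_1$, so that $\mathbb P(h(u)\ge r)=e^{-\omega_Dr^D}$. For $u<v$ define

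$$\tau(u,v)=T_{\mathbb Y_1\cap B(u,\;2(v-u)+h(u))}(u,v),\qquad Z(r)=\frac{\tau(0,r)}{r}.\tag{4}$$

The term $h(u)$ guarantees that the ball contains a particle.

Let $u<v<w$. Since $h(v)\le h(u)+v-u$, the balls used for $(u,v)$ and $(v,w)$ both lie in the ball used for $(u,w)$. Monotonicity and the triangle inequality give

$$\tau(u,w)\le\tau(u,v)+\tau(v,w).\tag{5}$$

The law of $\tau(u,v)$ depends only on $v-u$. For $r\le1$, the path through the particle nearest to $0$ gives $\tau(0,r)\le2^{d+1}(1+h(0))^d$. Hence, by (5), there is a constant $c$ such that

$$\|\tau(0,r)\|_{L^4}\le c\lceil r\rceil\qquad\text{for all }r>0.\tag{6}$$

**Lemma A.1.** *The limit $\mu=\lim_{r\to\infty}\mathbb EZ(r)$ exists, and $0<\mu<\infty$.*

*Proof.* By (5) and (6), the function $r\mapsto\mathbb E\tau(0,r)$ is subadditive and bounded on bounded sets. Fekete's lemma gives a finite limit.

Let $\psi(\mathbf x)=\exp(\|\mathbf x\|-\theta\|\mathbf x\|^d)$. Since $d>1$, dominated convergence lets us fix $\theta\ge1$ with $\int\psi\le1/2$. Also $\psi\le e$.

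Take an optimal path for $\tau(0,r)$ with distinct particles $\mathbf x_1,\dots,\mathbf x_K$, and put $\mathbf x_0=0$, $\mathbf x_{K+1}=r$. The lengths of its steps add up to at least $r$, and their $d$-th powers to at most $\tau(0,r)$. Thus

$$e^{r-\theta\tau(0,r)}\le\prod_{i=1}^{K+1}\psi(\mathbf x_i-\mathbf x_{i-1})\le e\prod_{i=1}^{K}\psi(\mathbf x_i-\mathbf x_{i-1}).$$

Sum the right side over all $K$ and all tuples of distinct particles. The Mecke formula gives

$$\mathbb E\,e^{r-\theta\tau(0,r)}\le e\sum_{K\ge1}2^{-K}=e.$$

By Jensen's inequality, $\theta\,\mathbb E\tau(0,r)\ge r-1$. So $\mu\ge1/\theta$. $\square$

**Lemma A.2.** *Let $r>0$, let $n\ge1$ be an integer, and set $r_k=7^{k/n}r$. Then $\sum_{k\ge0}\operatorname{Var}Z(r_k)<\infty$.*

*Proof.* For $R\ge1$ put $m(R)=\mathbb E[Z(R)^2]$, and let $Z_i=\tau(iR,(i+1)R)/R$ for $0\le i\le6$. Each $Z_i$ has the law of $Z(R)$. By (5),

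$$Z(7R)^2\le\Big(\frac17\sum_iZ_i\Big)^2=\frac17\sum_iZ_i^2-\frac1{49}\sum_{i<j}(Z_i-Z_j)^2.$$

Taking expectations gives $\mathbb E[(Z_0-Z_6)^2]\le49\,(m(R)-m(7R))$.

The variable $W_i=Z_i\mathbf 1_{\{h(iR)<R\}}$ is determined by the particles at distance less than $3R$ from $iR$. So $W_0$ and $W_6$ are independent, and

$$\operatorname{Cov}(Z_0,Z_6)=\operatorname{Cov}(Z_0-W_0,Z_6)+\operatorname{Cov}(W_0,Z_6-W_6)\le2\|Z_0\|_{L^4}^2\,\mathbb P(h(0)\ge R)^{1/4}$$

by Hölder's inequality. Using (6), we obtain a constant $c'$ such that

$$2\operatorname{Var}Z(R)=\mathbb E[(Z_0-Z_6)^2]+2\operatorname{Cov}(Z_0,Z_6)\le49\,(m(R)-m(7R))+c'e^{-\omega_DR^D/4}.$$

Sum over the values $R=r_k\ge1$. The exponential terms are summable. The other terms telescope, since $7r_k=r_{k+n}$, and their partial sums are bounded because $m\ge0$. $\square$

### A.2 Random number of points in a bounded set

**Proposition A.1.** *Let $A\subset\mathbb R^D$ be a bounded Borel set whose interior contains the segment $[\mathbf p,\mathbf q]$. Then $T_t^A(\mathbf p,\mathbf q)\to\mu\|\mathbf p-\mathbf q\|$ almost surely as $t\to\infty$.*

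*Proof.* Suppose first that $r=\|\mathbf p-\mathbf q\|>0$. We claim that, almost surely,

$$\limsup_{t\to\infty}T_t^{B(\mathbf p,3r)}(\mathbf p,\mathbf q)\le\mu r\le\liminf_{t\to\infty}T_t^{B(\mathbf p,2r)}(\mathbf p,\mathbf q).\tag{7}$$

Put $\beta=7^{1/n}$, $r_k=\beta^kr$ and $t_k=\beta^{kD}$. A rigid motion and a dilation by $\beta^k$ show that

$$r^{-1}\,T_{t_k}^{B(\mathbf p,ar)}(\mathbf p,\mathbf q)\quad\text{has the law of}\quad r_k^{-1}\,T_1^{B(0,ar_k)}(0,r_k).$$

For $a=2$, the variable on the right is at least $Z(r_k)$. For $a=3$, it is at most $Z(r_k)$ unless $h(0)>r_k$. By Lemmas A.1 and A.2 and Chebyshev's inequality, for every $\varepsilon>0$,

$$\sum_k\Big(\mathbb P(|Z(r_k)-\mu|>\varepsilon)+\mathbb P(h(0)>r_k)\Big)<\infty.$$

The Borel–Cantelli lemma gives (7) along the sequence $(t_k)$. For $t_k\le t\le t_{k+1}$ and any ball $B$, monotonicity gives

$$\beta^{1-d}\,T_{t_{k+1}}^B\le T_t^B\le\beta^{d-1}\,T_{t_k}^B.$$

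Letting $n\to\infty$ proves (7).

*Upper bound.* Divide $[\mathbf p,\mathbf q]$ into $j$ equal pieces, with $j$ so large that all balls of radius $3r/j$ centered on the segment lie in $A$. Apply the first half of (7) to each piece and add. This gives $\limsup_tT_t^A(\mathbf p,\mathbf q)\le\mu r$.

*Lower bound.* Prolong the segment beyond $\mathbf q$ to a point $\mathbf z$ so distant that $A\subset B:=B(\mathbf p,2\|\mathbf p-\mathbf z\|)$. For large $t$,

$$T_t^A(\mathbf p,\mathbf q)\ge T_t^B(\mathbf p,\mathbf z)-T_t^B(\mathbf q,\mathbf z).$$

Apply the second half of (7) to the first term, and the upper bound just proved to the second. We get

$$\liminf_tT_t^A(\mathbf p,\mathbf q)\ge\mu\|\mathbf p-\mathbf z\|-\mu\|\mathbf q-\mathbf z\|=\mu r.$$

Finally, the case $\mathbf p=\mathbf q$ follows from $T_t^A(\mathbf p,\mathbf p)\le2T_t^A(\mathbf p,\mathbf q')$, with $\mathbf q'$ arbitrarily close to $\mathbf p$. $\square$

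### A.3 $N$ points in a convex body

**Corollary A.1.** *Let the sample be uniform on a convex body $C$, and put $\lambda=1/|C|$. For $\mathbf p,\mathbf q$ in the interior of $C$, almost surely,*

$$N^\alpha\mathcal D_{\mathbb X_N}(\mathbf p,\mathbf q)\to\mu\lambda^{-\alpha}\|\mathbf p-\mathbf q\|.$$

*Proof.* The family $(\tilde{\mathbb X}_t)_{t>0}$ has the law of $(\mathbb Y_{\lambda t}\cap C)_{t>0}$. Apply Proposition A.1 and the reductions of Section 2.1. $\square$

This is the case established in Sapienza et al. (2018, Propositions B.2 and B.3), now with almost sure convergence.

## B Uniformity in the endpoints

**Proposition B.1.** *For every convex body $C$, almost surely,*

$$\sup_{\mathbf x,\mathbf y\in C}\big|T_t^C(\mathbf x,\mathbf y)-\mu\|\mathbf x-\mathbf y\|\big|\to0.$$

The following crude bound reduces this statement to finitely many pairs of points.

**Lemma B.1.** *There is $c_0=c_0(C,d)$ such that, for each $\delta>0$, almost surely for all large $t$,*

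$$T_t^C(\mathbf x,\mathbf y)\le c_0\|\mathbf x-\mathbf y\|\qquad\text{for all }\mathbf x,\mathbf y\in C\text{ with }\|\mathbf x-\mathbf y\|\ge\delta.$$

*Proof of Lemma B.1.* Since $T_t^C\le2^\alpha T_{\lfloor t\rfloor}^C$ for $t\ge1$, we may take $t$ to be a positive integer. Let $\Delta=\operatorname{diam}C$ and $\sigma=3\Delta t^{-1/D}$. For $\mathbf z\in C$, the *cell* $\mathbf z+t^{-1/D}(C-\mathbf z)$ lies in $C\cap B(\mathbf z,\sigma/3)$. It contains a particle of $\mathbb Y_t$ with probability $1-e^{-|C|}$.

Choose a $\sigma$-net of $C$ with $O(t)$ points. Given net points $\mathbf u,\mathbf v$ with $\|\mathbf u-\mathbf v\|\ge\delta/2$, mark $n=\lceil\|\mathbf u-\mathbf v\|/\sigma\rceil$ points on $[\mathbf u,\mathbf v]$ at spacing $\sigma$, starting from $\mathbf u$. Their cells are disjoint, so they are occupied independently.

Extend these $n$ trials to an infinite i.i.d. sequence, and let $G_1,G_2,\dots$ be the successive waiting times for a success. These are i.i.d. geometric variables whose law does not depend on $t$. Put $\gamma=3\,\mathbb E[G_1^d]$. For each fixed $k$, the $2k$-th central moment of $\sum_{i\le n+1}G_i^d$ is $O(n^k)$, as one sees by expanding the power. By Markov's inequality with $k=4D$, the bound

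$$\sum_{i=1}^{n+1}G_i^d\le\gamma n\tag{8}$$

fails with probability $O(n^{-4D})=O(t^{-4})$. There are $O(t^2)$ pairs $\mathbf u,\mathbf v$. By Borel–Cantelli, almost surely (8) holds for all of them once $t$ is large.

Now let $\|\mathbf x-\mathbf y\|\ge\delta$, and choose net points $\mathbf u,\mathbf v$ within $\sigma$ of $\mathbf x,\mathbf y$ respectively. Once $\sigma\le\delta/4$, we have $\|\mathbf u-\mathbf v\|\ge\delta/2$ and $n\sigma\le2\|\mathbf x-\mathbf y\|$. For large $t$, (8) gives $G_1\le(\gamma n)^{1/d}\le n$, so at least one cell is occupied.

Travel from $\mathbf x$ to $\mathbf y$ through one particle of each occupied cell, in order. This path has at most $n+1$ steps, and the $i$-th has length at most $3\sigma G_i$. Therefore

$$T_t^C(\mathbf x,\mathbf y)\le t^\alpha(6\sigma)^d\gamma n=6^d(3\Delta)^{d-1}\gamma\,n\sigma\le2\cdot6^d(3\Delta)^{d-1}\gamma\,\|\mathbf x-\mathbf y\|.\qquad\square$$

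*Proof of Proposition B.1.* Let $0<\delta\le\Delta/4$, and choose a finite $\delta$-net $F$ of $C$ consisting of interior points. By convexity, each $\mathbf x\in C$ is at distance exactly $2\delta$ from some point of $C$. So there is $\mathbf x'\in F$ with $\delta\le\|\mathbf x-\mathbf x'\|\le3\delta$. By the lemma, for large $t$ and all $\mathbf x,\mathbf y\in C$,

$$|T_t^C(\mathbf x,\mathbf y)-T_t^C(\mathbf x',\mathbf y')|\le T_t^C(\mathbf x,\mathbf x')+T_t^C(\mathbf y,\mathbf y')\le6c_0\delta.$$

Proposition A.1 applies to the finitely many pairs in $F$. Hence the supremum in the statement has upper limit at most $6(c_0+\mu)\delta$. Let $\delta\to0$ along a sequence. $\square$

## C Non-constant densities: Fermat's principle

We return to $(\mathcal M,\ell)$. The function $\rho$ is a finite distance with the same topology as $\ell$. Indeed, near each $\mathbf x$ the density is bounded above and away from zero. Pulling back segments through a chart gives $\rho(\mathbf x,\cdot)\le c\,\ell(\mathbf x,\cdot)$ near $\mathbf x$, while $\rho(\mathbf x,\cdot)\ge c'\min\{\ell(\mathbf x,\cdot),1\}$ everywhere. Here $c,c'>0$ depend on $\mathbf x$. Finiteness follows from connectedness.

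Write $S_t^U=t^\alpha T_{\tilde{\mathbb X}_t\cap U}$ and $S_t=S_t^{\mathcal M}$. We first transfer Proposition B.1 to a chart. The remainder of the proof is deterministic.

**Lemma C.1.** *Let $\varepsilon>0$. Each $\mathbf x\in\mathcal M$ has a neighborhood $U$ such that, almost surely,*

$$|S_t^U(\mathbf y,\mathbf z)-\mu\rho(\mathbf y,\mathbf z)|\le\varepsilon\mu\rho(\mathbf y,\mathbf z)+e_t\qquad\text{for all }\mathbf y,\mathbf z\in U,\tag{9}$$

*where $e_t\to0$ does not depend on $\mathbf y,\mathbf z$.*

*Proof.* Put $\lambda=f(\mathbf x)$ and fix $L>1$. Choose $\eta>0$ such that $\lambda/L\le f\le\lambda L$ within $\ell$-distance $3\eta$ of $\mathbf x$. Take $\phi:U\to C$ as in (H1). After intersecting $C$ with a small ball around $\phi\mathbf x$, we may assume that $U$ lies within $\ell$-distance $\eta$ of $\mathbf x$. For $\mathbf y,\mathbf z\in U$,

$$L^{-1-\alpha}\lambda^{-\alpha}\|\phi\mathbf y-\phi\mathbf z\|\le\rho(\mathbf y,\mathbf z)\le L^{1+\alpha}\lambda^{-\alpha}\|\phi\mathbf y-\phi\mathbf z\|.\tag{10}$$

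For the upper bound, pull back the segment $[\phi\mathbf y,\phi\mathbf z]$. For the lower bound, any curve from $\mathbf y$ to $\mathbf z$ has an initial arc of length $\ell(\mathbf y,\mathbf z)\le2\eta$, and $f\le\lambda L$ on that arc.

The map $\phi$ changes Hausdorff measure by a factor between $L^{-D}$ and $L^D$. It therefore carries $f\,d\mathbf x$ on $U$ to a measure on $C$ with a density $g$ satisfying

$$a:=\lambda L^{-D-1}\le g\le\lambda L^{D+1}=:b.$$

The sets $\phi(\tilde{\mathbb X}_t\cap U)$ can thus be realized, jointly in $t$, as

$$\{\mathbf w\in C:(\mathbf w,s)\in\Pi\text{ for some }s\le t\,g(\mathbf w)\}.$$

They then lie between $\mathbb Y_{at}\cap C$ and $\mathbb Y_{bt}\cap C$. Consequently,

$$L^{-d}b^{-\alpha}\,T_{bt}^C(\phi\mathbf y,\phi\mathbf z)\le S_t^U(\mathbf y,\mathbf z)\le L^da^{-\alpha}\,T_{at}^C(\phi\mathbf y,\phi\mathbf z).$$

With $\kappa=2d+2\alpha$, Proposition B.1 and (10) give

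$$L^{-\kappa}\mu\rho-o(1)\le S_t^U\le L^\kappa\mu\rho+o(1)$$

uniformly on $U\times U$, almost surely. Choose $L$ so that $L^\kappa\le1+\varepsilon$. $\square$

*Proof of Theorem 1.* We prove (3). Fix $R>0$ and $0<\varepsilon<1/2$. Let $Q$ and $Q'$ be the closed $\rho$-balls of radii $R$ and $4R$ around a fixed point.

By (H2), the interiors of finitely many neighborhoods $U$ from Lemma C.1 cover $Q'$. Choose $\delta>0$ such that every closed $\rho$-ball of radius $2\delta$ centered in $Q'$ lies in one of them. We work on the event of probability one where (9) holds for all these neighborhoods, with a common $e_t\to0$. All estimates below are uniform in $\mathbf p,\mathbf q\in Q$.

*Upper bound.* A curve from $\mathbf p$ to $\mathbf q$ of weighted length at most $3R$ stays in $Q'$. Cut it into $n=\lceil3R/\delta\rceil$ arcs of weighted length at most $\delta$. The endpoints of each arc lie in a common $U$, and $S_t\le S_t^U$. Add the bounds (9) and take the infimum over curves. Since $\rho(\mathbf p,\mathbf q)\le2R$, this gives

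$$S_t(\mathbf p,\mathbf q)\le(1+\varepsilon)\mu\rho(\mathbf p,\mathbf q)+ne_t.\tag{11}$$

*Lower bound.* We may assume $\mathbf p\ne\mathbf q$. Let $\mathbf p=\mathbf x_0,\mathbf x_1,\dots,\mathbf x_{K+1}=\mathbf q$ be an optimal path for $S_t(\mathbf p,\mathbf q)$. By (11), each step has $\ell$-length $O(t^{-\alpha/d})$. Since $Q'$ is compact and the two topologies agree, for large $t$ we have $\rho(\mathbf x_i,\mathbf x_{i+1})\le\delta$ whenever $\mathbf x_i\in Q'$.

Stop the path at the first index $j$ with $\rho(\mathbf p,\mathbf x_j)\ge\rho(\mathbf p,\mathbf q)$. All earlier points lie in $Q'$. Split the stopped path into consecutive pieces that share their endpoints. End each piece as soon as it reaches $\rho$-distance at least $\delta$ from its first point, or reaches $\mathbf x_j$.

A piece with endpoints $\mathbf y,\mathbf z$ stays within $\rho$-distance $2\delta$ of $\mathbf y\in Q'$, so it lies in some $U$. Its contribution to $S_t(\mathbf p,\mathbf q)$ is at least $S_t^U(\mathbf y,\mathbf z)$. Indeed, the piece contains a particle, and an endpoint that is itself a particle incurs no extra charge in the definition of $T$.

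Every piece except possibly the last has $\rho(\mathbf y,\mathbf z)\ge\delta$. Once $e_t\le\varepsilon\mu\delta$, such a piece contributes at least $(1-2\varepsilon)\mu\rho(\mathbf y,\mathbf z)$, by (9). The last piece satisfies the same bound up to an error $e_t$. Summing and using the triangle inequality for $\rho$, we obtain

$$S_t(\mathbf p,\mathbf q)\ge(1-2\varepsilon)\mu\rho(\mathbf p,\mathbf x_j)-e_t\ge(1-2\varepsilon)\mu\rho(\mathbf p,\mathbf q)-e_t.\tag{12}$$

By (11) and (12), almost surely,

$$\limsup_{t\to\infty}\ \sup_{Q\times Q}|S_t-\mu\rho|\le4\varepsilon\mu R.$$

Let $\varepsilon\to0$ and then $R\to\infty$ along sequences. This proves (3), and hence the theorem. $\square$
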